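\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\def\scr{\mathcal}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Domination for Proper Scoring Rules by Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\begin{abstract}
I give a short proof, using only compactness, of Pruss's (2021) domination
theorem for strictly proper scoring rules that need not be additive.
\end{abstract}

\maketitle
Fix a finite non-empty set $\Omega$ of states. A credence function assigns a
real number to each subset of $\Omega$. Write $\scr C$ for the set of credence
functions and $\scr P$ for the set of those that are probabilities, topologized
as the simplex of vectors $(p(\{\omega\}))_{\omega\in\Omega}$. A scoring rule is
a map $s:\scr C\to[0,\infty]^\Omega$, with $s(c)(\omega)$ the penalty for
holding $c$ in state $\omega$.

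For $p\in\scr P$ and $f\in[0,\infty]^\Omega$, put
$$
    E_p f=\sum_{\omega\in\Omega}p(\{\omega\})f(\omega),
$$
where $0\cdot\infty=0$. Call $s$ strictly proper if $E_p s(p)<E_p s(c)$ whenever
$p\in\scr P$ and $c\in\scr C\setminus\{p\}$.

In the product topology, $[0,\infty]^\Omega$ is compact and metrizable, and
$f\mapsto E_pf$ is continuous for each fixed $p$. Write $S_s$ for $s[\scr P]$,
and $F_s$ for the set of members of $S_s$ that are finite at every state.

\begin{thm}[Pruss 2021]\label{th:domination}
Let $s$ be a strictly proper scoring rule with $S_s=\overline{F_s}$. If
$c\in\scr C\setminus\scr P$, then some $p\in\scr P$ satisfies
$s(p)(\omega)<s(c)(\omega)$ for all $\omega\in\Omega$.
\end{thm}

Thus anyone whose credences violate the probability axioms could have a smaller
penalty in every state by obeying them. (The original has
$\scr P\setminus\scr C$ for $\scr C\setminus\scr P$, an evident misprint.)

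\begin{cor}\label{cor:domination}
The same conclusion holds for every strictly proper $s$ whose restriction to
$\scr P$ is continuous.
\end{cor}

Predd, et al.~(2009) proved the Corollary for additive rules by Bregman
projection. Pettigrew (2022) stated it without additivity, and Nielsen (2022)
found errors in his argument and gave a correct proof. Pruss (2021) reaches the
Theorem through two hyperplane separations, one to dominate $s(c)$ by a mixture
of scores and one to replace the mixture by a single score. Pruss (2024) finds
necessary and sufficient conditions for domination, again by convex geometry.
For finite continuous rules, Mhammedi and Williamson (2018) obtain weak
domination from a version of Levin's lemma, a result of fixed point type.

The proof below uses no convex hulls, separation, minimax or fixed point
theorems, or derivatives, and it neither assumes nor first establishes that $s$
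is continuous. Its starting point is not new. Minimizing the gap
$E_qs(c)-E_qs(q)$ over $q$ is the projection step of Predd, et al., and as I
recall it is also the strategy of Pettigrew and Nielsen, though I have not
compared their arguments with mine line by line. The semicontinuity observation
is due to Nielsen (see Pruss 2024). Perturbing an optimal distribution by
mixing is familiar from maximum entropy theory: see Gr\"unwald and Dawid (2004),
and Farnia and Tse (2016), who pass to the limit under a continuity assumption.
The saving here is that one inequality, \eqref{eq:key}, supplies both the
desired bound and the convergence needed to use it, while density of $F_s$
disposes of the infinite values.

\begin{proof}[Proof of Corollary~\ref{cor:domination}]
As a continuous image of $\scr P$, the set $S_s$ is compact, hence closed. If
$p$ gives positive probability to every state, then $E_ps(p)<E_ps(c)$ forces
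$s(p)\in F_s$. Such $p$ are dense in $\scr P$, so $F_s$ is dense in $S_s$, and
Theorem~\ref{th:domination} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:domination}]
Put $z=s(c)$ and $A=\{\omega:z(\omega)<\infty\}$. It is enough to find
$p\in\scr P$ with $s(p)<z$ on $A$. For these inequalities define an open set,
which by density then also contains a member of $F_s$, and a member of $F_s$ is
automatically below $z$ outside $A$. So we may assume $A\ne\varnothing$.

On the compact set $\Delta=\{q\in\scr P:q(A)=1\}$ we have
$E_qs(q)<E_qz<\infty$. Since $s(q)$ minimizes $E_q$ on $S_s=\overline{F_s}$,
$$
    d(q):=E_qz-E_qs(q)=\sup_{f\in F_s}\,(E_qz-E_qf).
$$
As a supremum of continuous functions on $\Delta$, the function $d$ is lower
semicontinuous. So it attains a minimum $m=d(p)>0$ at some $p\in\Delta$.

Fix $\omega\in A$ and let $\delta_\omega$ be the point mass there. For $k\ge1$,
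let $p_k=(kp+\delta_\omega)/(k+1)\in\Delta$ and $u_k=s(p_k)$. Multiplying
$d(p_k)\ge m$ by $k+1$ gives
$$
    k\,(E_pz-E_pu_k)+z(\omega)-u_k(\omega)\ge(k+1)m,
$$
with all terms finite. Substituting $E_pz=E_ps(p)+m$, we get
\begin{equation}\label{eq:key}
    k\,\bigl(E_pu_k-E_ps(p)\bigr)+u_k(\omega)\le z(\omega)-m.
\end{equation}
Both summands on the left are non-negative, the first by propriety, so each is
at most $z(\omega)-m$.

Since $S_s$ is closed, it is compact, and a subsequence of $(u_k)$ converges to
$s(r)$ for some $r\in\scr P$. The bound on the first summand gives
$E_ps(r)=E_ps(p)$, so $r=p$ by strict propriety. The bound on the second then
gives $s(p)(\omega)\le z(\omega)-m<z(\omega)$, as required.
\end{proof}

The argument also covers Nielsen's version of the Corollary, in which $s$ is
continuous on $\scr P$ and $E_ps(p)\le E_ps(c)$ is required to be strict only
for $c\notin\scr P$. Strictness between two probabilities was used only to
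identify the limit of the $u_k$ as $s(p)$, and continuity does that directly,
since $p_k\to p$.

\end{document}
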